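# Lossless Ordered Transmissions for Distributed Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In distributed detection, ordered transmissions save communications without changing the decision. We show that distributed learning can be made lossless in the same way. For any optimizer that uses the full gradient plus Gaussian noise, we give an ordering protocol whose iterates have exactly the law they would have if all $M$ workers transmitted at every iteration. Exactness needs no convexity, smoothness constant or tuning. If the local gradients change by a total of $v$ per iteration and the noise level is $\sigma$, the protocol averages $O(1+(Mv/\sigma)^{2/3})$ transmissions per iteration. This order is optimal for workers that observe their gradients at the iterates, even with messages of unlimited length, real-valued timers and a constant error in total variation. In high dimension, ordering can also need $O(1)$ transmissions where polling and independent censoring need $\Omega(M)$.**

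***Index Terms*—communication efficiency, distributed learning, exact simulation, lower bounds, ordered transmissions.**

## I. Introduction

We consider a server and $M$ workers that train a model with the objective

$$\mathcal L(\boldsymbol\theta)\triangleq\sum_{m=1}^M\mathcal L_m(\boldsymbol\theta),\qquad \boldsymbol\theta\in\mathbb R^d, \tag{1}$$

where the differentiable, possibly nonconvex loss $\mathcal L_m$ is held by worker $m$. An *optimizer* is any rule, possibly randomized, that chooses $\boldsymbol\theta^{k+1}$ from the vectors $\tilde\nabla^1,\dots,\tilde\nabla^k$, where

$$\tilde\nabla^k=\nabla\mathcal L(\boldsymbol\theta^k)+\sigma\boldsymbol z^k, \tag{2}$$

$\sigma>0$, and the $\boldsymbol z^k$ are independent standard Gaussian vectors. Momentum and adaptive methods are included. The basic example is noisy gradient descent (GD),

$$\boldsymbol\theta^{k+1}=\boldsymbol\theta^k-\alpha\tilde\nabla^k. \tag{3}$$

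Such noise is added to escape saddle points [1], to sample from posteriors [2] and to protect privacy [3]. Forming (2) directly takes $M$ uplink transmissions per iteration.

Censoring reduces this number by silencing workers whose gradients have changed little [4]. In the ordered gradient (OG) approach of Chen, Sadler and Blum [5], workers transmit in decreasing order of that change until the server stops them. OG retains the order of convergence of GD, and the experiments in [5] show large savings when many workers have similar data. However, no saving that grows with $M$ is proved there, and the stale gradients alter the iterates. Ordering originated in detection, where its guarantee is stronger: the server makes the same decision that it would make with all the data [6].

We ask whether learning admits a guarantee of that kind, and what it must cost. Our answers are as follows.

1. An exact ordered gradient (EOG) protocol produces (2) exactly, for all losses and all optimizers (Theorem 1). Every statement about the law of the full-participation iterates therefore carries over unchanged.
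2. Its cost per iteration grows as $M^{2/3}$ and falls as the data become more similar (Theorem 2).
3. This cost is optimal up to a constant factor, already for (3) and even among approximate protocols (Theorem 3).
4. Polling and independent censoring must pay a dimension-dependent cost that EOG avoids (Theorem 4).

The closest earlier goal is that of [7], where compression errors are made exactly Gaussian. There the messages become shorter, but every client transmits. Exact subsampling and federated Monte Carlo methods [8]–[10] preserve a stationary distribution while changing the process. Stochastic-gradient rejection samplers [11] reach a prescribed small error. The exponent $2/3$ also occurs for nonconvex variance reduction [12], and $O(\sqrt M)$ gradients per iteration suffice if one only wants a small gradient norm [13]. Those methods do not reproduce the run of a given optimizer, and Theorem 3 shows that doing so is strictly more expensive.

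We borrow several ideas. The timers, and the bound that they give on silent workers, come from [5]. Our sampler combines a Poisson expansion of the exponential, as in [14] and [11], with independent vetoes, as in factorized Metropolis rules [15], [8]. Our lower bound hides a sum of random signs, as is done in distributed tracking [16].

Section II describes EOG, Section III analyzes it, Section IV proves the lower bounds, and Section V concludes. We write $\|\cdot\|$ for the Euclidean norm, $\varphi$ for the standard Gaussian density on $\mathbb R^d$, and $x_\pm=\max\{\pm x,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. As in [5], we count uplink transmissions, local computation is free, and broadcasts reach all workers. Timing and arithmetic are assumed exact.

## II. Exact Ordered Gradient Approach

At iteration $k$ the server broadcasts $\boldsymbol\theta^k$. Worker 1 returns its gradient, and the server relays it. Worker $m$ then computes

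$$\boldsymbol g_m^k\triangleq\nabla\mathcal L_m(\boldsymbol\theta^k)-\nabla\mathcal L_1(\boldsymbol\theta^k),\qquad \boldsymbol\delta_m^k\triangleq\boldsymbol g_m^k-\hat{\boldsymbol g}_m, \tag{4}$$

where $\hat{\boldsymbol g}_m$ is its stored vector. Subtracting the gradient of worker 1 removes the change that is common to all workers. At $k=1$ every worker transmits and stores $\hat{\boldsymbol g}_m=\boldsymbol g_m^1$, and the server forms (2) directly. Each later iteration has an ordering stage and a correction stage.

In the ordering stage, worker $m$ is due to transmit $\boldsymbol\delta_m^k$ after a delay $\tau/\|\boldsymbol\delta_m^k\|$, where $\tau>0$ sets the time unit. Ties are broken by index. Let $\boldsymbol\delta_{(1)}^k,\boldsymbol\delta_{(2)}^k,\dots$ be the vectors in this order, with $\boldsymbol\delta_{(M+1)}^k=\boldsymbol 0$. After $n\ge0$ arrivals, the server stops the stage as soon as the elapsed time is at least $\tau M/(\sigma\sqrt{n+1})$. The number of arrivals is therefore

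$$n_k=\min\Big\{n\ge0:\ \|\boldsymbol\delta_{(n+1)}^k\|\le\frac{\sigma\sqrt{n+1}}{M}\Big\}. \tag{5}$$

These $n_k$ workers set $\hat{\boldsymbol g}_m=\boldsymbol g_m^k$. Stored vectors change at no other time. With the updated values, define

$$J\triangleq n_k+1,\qquad \boldsymbol u_m\triangleq\frac{M(\boldsymbol g_m^k-\hat{\boldsymbol g}_m)}{\sigma\sqrt J},\qquad \bar{\boldsymbol u}\triangleq\frac1M\sum_{m=1}^M\boldsymbol u_m. \tag{6}$$

The ordering certifies that $\|\boldsymbol u_m\|\le1$ for every worker, and

$$\nabla\mathcal L(\boldsymbol\theta^k)=M\nabla\mathcal L_1(\boldsymbol\theta^k)+\sum_m\hat{\boldsymbol g}_m+\sigma\sqrt J\,\bar{\boldsymbol u}. \tag{7}$$

The server knows everything on the right of (7) except $\bar{\boldsymbol u}$. The correction stage draws from $\mathcal N(\bar{\boldsymbol u},\mathbf I)$ without computing $\bar{\boldsymbol u}$. Let

$$w_0=1,\qquad w_j=\frac{(j/e)^{j/2}}{j!}\ \ (j\ge1),\qquad W=\sum_{j\ge0}w_j.$$

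The following trial is repeated with fresh randomness until it succeeds.

**Poll.** The server draws $j$ with probability $w_j/W$ and then $j$ independent uniform indices $i_1,\dots,i_j$. These workers send their vectors. Set $\boldsymbol s=j^{-1/2}\sum_{t=1}^j\boldsymbol u_{i_t}$, with $\boldsymbol s=\boldsymbol 0$ if $j=0$.

**Propose.** The server draws $\boldsymbol y\sim\mathcal N(\boldsymbol s,\mathbf I)$ and sets $x_t=j^{-1/2}\boldsymbol u_{i_t}^\top\boldsymbol y$. It broadcasts $\boldsymbol y$ with probability

$$a=e^{(\|\boldsymbol s\|^2-j)/2}\prod_{t=1}^j(x_t)_+\,e^{1-x_t}. \tag{8}$$

Otherwise the trial fails. We have $a\le1$ because $\|\boldsymbol s\|^2\le j$ and $x_+\le e^{x-1}$.

**Veto.** Worker $m$ starts an independent exponential timer of rate $(\boldsymbol u_m^\top\boldsymbol y)_-/M$. If some timer expires within one time unit, the first such worker transmits, the others are stopped, and the trial fails. If all remain silent, the trial succeeds and returns $\boldsymbol y$.

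*Lemma 1:* If $\|\boldsymbol u_m\|\le1$ for all $m$, the returned vector has law exactly $\mathcal N(\bar{\boldsymbol u},\mathbf I)$. For every $M$ and $d$, fewer than 4 uplink transmissions and fewer than 3 trials are used in expectation.

*Proof:* Fix $j\ge1$ and the polled indices. Since $\boldsymbol s^\top\boldsymbol y=\sum_tx_t$, (8) gives

$$w_j\,\varphi(\boldsymbol y-\boldsymbol s)\,a=w_j\,\varphi(\boldsymbol y)\,e^{j/2}\prod_{t=1}^j(x_t)_+=\frac{\varphi(\boldsymbol y)}{j!}\prod_{t=1}^j(\boldsymbol u_{i_t}^\top\boldsymbol y)_+. \tag{9}$$

This also holds for $j=0$. Let $h_\pm(\boldsymbol y)=M^{-1}\sum_m(\boldsymbol u_m^\top\boldsymbol y)_\pm$. Averaged over the indices, the last product in (9) is $h_+(\boldsymbol y)^j$. The probability of no veto is $e^{-h_-(\boldsymbol y)}$. Hence one trial succeeds and returns $\boldsymbol y$ with density

$$\frac{\varphi(\boldsymbol y)}W\sum_{j\ge0}\frac{h_+(\boldsymbol y)^j}{j!}\,e^{-h_-(\boldsymbol y)}=\frac{\varphi(\boldsymbol y)\,e^{\bar{\boldsymbol u}^\top\boldsymbol y}}W=\frac{e^{\|\bar{\boldsymbol u}\|^2/2}}W\,\varphi(\boldsymbol y-\bar{\boldsymbol u}). \tag{10}$$

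This proves exactness and shows that a trial succeeds with probability at least $1/W$.

The expected number of trials is thus at most $W$. By Wald's identity, the expected number of polls is at most $\sum_jjw_j$. Each failed trial has at most one veto, so at most $W-1$ vetoes are expected. The total is at most $\sum_{j\ge1}(j+1)w_j$.

The first seven terms of this series sum to less than $3.92$, and the seventh is less than $0.044$. Since $w_{j+1}/w_j\le(j+1)^{-1/2}$, each later term is at most $0.4$ times its predecessor. The sum is therefore less than 4, which also gives $W<3$. ∎

The server draws $J$ independent samples $\boldsymbol y_1,\dots,\boldsymbol y_J$ in this way and passes to the optimizer

$$\tilde\nabla^k=M\nabla\mathcal L_1(\boldsymbol\theta^k)+\sum_m\hat{\boldsymbol g}_m+\frac{\sigma}{\sqrt J}\sum_{i=1}^J\boldsymbol y_i. \tag{11}$$

**Algorithm 1** EOG.

**Input:** An optimizer and its noise level $\sigma$.
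**Initialize:** Run iteration 1 with all workers and store $\hat{\boldsymbol g}_m=\boldsymbol g_m^1$.

For $k=2,\dots,K$:

1. Server broadcasts $\boldsymbol\theta^k$ and relays $\nabla\mathcal L_1(\boldsymbol\theta^k)$.
2. Workers transmit $\boldsymbol\delta_m^k$ in order until (5) stops them. Those that transmitted update $\hat{\boldsymbol g}_m$.
3. Server announces $J=n_k+1$ and runs trials until $J$ have succeeded.
4. Server forms (11), and the optimizer returns $\boldsymbol\theta^{k+1}$.

Each trial needs a bounded number of broadcasts, so counting them changes the bounds below only by a constant factor. Also, a veto can carry $\boldsymbol u_m$, and the server can simulate any worker whose vector it already has. With this convention no iteration uses more than $M$ uplink transmissions.

## III. Convergence and Communication Analysis

Let $N$ be the number of uplink transmissions in $K$ iterations. The first result uses no assumption beyond differentiability.

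*Theorem 1:* For all losses and every optimizer, the sequence $(\boldsymbol\theta^k,\tilde\nabla^k)_{k\ge1}$ generated by EOG has the same law as under (2). Moreover,

$$\mathbb EN\le M+5\sum_{k=2}^K\mathbb E(n_k+1). \tag{12}$$

*Proof:* Condition on the optimizer's random coins and on everything up to the end of the ordering stage of iteration $k$. By Lemma 1, the last term of (11) has law $\mathcal N(\sigma\sqrt J\,\bar{\boldsymbol u},\sigma^2\mathbf I)$. By (7), the vector $\boldsymbol z^k\triangleq(\tilde\nabla^k-\nabla\mathcal L(\boldsymbol\theta^k))/\sigma$ is then standard Gaussian. The $\boldsymbol z^k$ are therefore independent of one another and of the optimizer's coins, which is (2). Under the same conditioning, the iteration uses at most $1+n_k+4J=5(n_k+1)$ transmissions in expectation. ∎

To express the cost in terms of the data, we use a standard similarity condition (see [17]). The protocol does not need to know its constant.

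*Assumption 1:* For every $m$, the function $\mathcal L_m-\mathcal L_1$ is $(H/M)$-smooth.

If every $\mathcal L_m$ is $(L/M)$-smooth, Assumption 1 holds with $H=2L$. For similar data, $H$ can be much smaller than $L$.

*Theorem 2:* (a) Let $V=\sum_m\sum_{k=2}^K\|\boldsymbol g_m^k-\boldsymbol g_m^{k-1}\|$. For all losses and every optimizer,

$$\mathbb EN\le M+5K+7K^{1/3}\Big(\frac{M\,\mathbb EV}{\sigma}\Big)^{2/3}. \tag{13}$$

Under Assumption 1, $V\le H\sum_{k=2}^K\|\boldsymbol\theta^k-\boldsymbol\theta^{k-1}\|$.

(b) Let Assumption 1 hold, let the optimizer be (3), and suppose $K^{-1}\sum_{k=1}^K\mathbb E\|\nabla\mathcal L(\boldsymbol\theta^k)\|\le G$. Then

$$\mathbb EN\le M+5K(1+3A+4B), \tag{14}$$

where

$$A\triangleq\Big(\frac{M\alpha HG}{\sigma}\Big)^{2/3},\qquad B\triangleq\alpha H\sqrt{Md}. \tag{15}$$

*Proof:* (a) By (5),

$$\|\boldsymbol\delta_{(j)}^k\|>\sigma\sqrt j/M\qquad\text{for } j\le n_k. \tag{16}$$

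The vectors sent in the ordering stage of iteration $k$ thus have total norm at least $2\sigma n_k^{3/2}/(3M)$. The vectors sent in ordering stages by one worker are increments of $\boldsymbol g_m^k$ over disjoint time intervals. Summing over workers and iterations gives $\sum_kn_k^{3/2}\le3MV/(2\sigma)$. Hölder's inequality then gives

$$\sum_kn_k\le K^{1/3}\big(3MV/(2\sigma)\big)^{2/3}.$$

Now (13) follows from (12), Jensen's inequality and $5(3/2)^{2/3}<7$. The bound on $V$ is immediate from Assumption 1.

(b) If $H=0$, then all $n_k$ vanish, so assume $H>0$. Fix $s>0$, and call an ordered transmission *large* if its norm exceeds $\sigma s/M$. By (16), at most $s^2$ ordered transmissions per iteration are not large.

Suppose a worker makes a large transmission at iteration $t'$, and its previous update was at $t$. Assumption 1 gives $\|\boldsymbol\theta^{t'}-\boldsymbol\theta^t\|>\sigma s/H$. By (3), at least one of

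$$\alpha\sum_{k=t}^{t'-1}\|\nabla\mathcal L(\boldsymbol\theta^k)\|>\frac{\sigma s}{2H},\qquad \Big\|\sum_{k=t}^{t'-1}\boldsymbol z^k\Big\|>\frac{s}{2\alpha H} \tag{17}$$

holds. The intervals of one worker are disjoint, so the first inequality holds at most $2\alpha HGK/(\sigma s)$ times in expectation.

Whether the worker updates at iteration $k$ is determined by $\boldsymbol\theta^1,\boldsymbol z^1,\dots,\boldsymbol z^{k-1}$. Its update times, capped at $K$, are therefore stopping times for the martingale $\boldsymbol z^1+\dots+\boldsymbol z^{k-1}$. By optional stopping, the squared norms of the martingale increments between these times have expected sum at most $dK$. The second inequality in (17) thus holds at most $4\alpha^2H^2dK/s^2$ times in expectation. Summing over workers,

$$\sum_k\mathbb En_k\le K\Big(s^2+\frac{2A^{3/2}}s+\frac{4B^2}{s^2}\Big).$$

Take $s^2=A+2B$ and use (12). ∎

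We give two consequences. Suppose $\mathcal L$ is $L$-smooth, $\mathbb E\mathcal L(\boldsymbol\theta^1)-\inf\mathcal L\le\Delta$ and $\alpha\le1/L$. By the descent lemma, one step of (3) changes $\mathcal L$ by at most $-\frac\alpha2\|\nabla\mathcal L(\boldsymbol\theta^k)\|^2+\frac12\alpha^2L\sigma^2d$ in conditional expectation. Summing gives

$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla\mathcal L(\boldsymbol\theta^k)\|^2\le\frac{2\Delta}{\alpha K}+\alpha L\sigma^2d. \tag{18}$$

*Corollary 1:* Under these conditions and Assumption 1, run (3) through EOG with $\alpha=1/L$, $\sigma^2=\epsilon^2/(2d)$ and $K=\lceil4L\Delta/\epsilon^2\rceil$. Then the left side of (18) is at most $\epsilon^2$, and

$$\frac{\mathbb EN}{MK}=O\bigg(\frac1K+\frac1M+\Big(\frac{H^2d}{L^2M}\Big)^{1/3}\bigg). \tag{19}$$

*Proof:* The first claim is (18), so we may take $G=\epsilon$. With $r=H^2d/(L^2M)$ we have $A=M(2r)^{1/3}$ and $B=M\sqrt r$. Use (14) if $r\le1$. Otherwise use (12) and $n_k\le M$. ∎

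In long runs, the fraction of transmissions saved thus tends to one as $M$ grows with $d$ and $H/L$ fixed. It does so faster for similar data. This is the regime singled out by the experiments in [5].

For the second consequence we use Theorem 1 of [2]. Suppose $\mathcal L$ is $L$-smooth and the density $p\propto e^{-\mathcal L}$ satisfies a log-Sobolev inequality with constant $\lambda$. If $\sigma^2=2/\alpha$ and $\alpha\le\lambda/(4L^2)$, that theorem states that the law $p_k$ of $\boldsymbol\theta^k$ under (3) satisfies

$$\mathrm{KL}(p_{K+1}\|p)\le e^{-\lambda\alpha K}\,\mathrm{KL}(p_1\|p)+8\alpha dL^2/\lambda. \tag{20}$$

*Corollary 2:* Let every $\mathcal L_m$ be $(L/M)$-smooth, let $p$ be as above, and let $\kappa=L/\lambda\ge1$. Suppose $\mathrm{KL}(p_1\|p)\le D$ with $D\ge2$, and $\Delta\le\kappa d$. For $0<\epsilon\le1$, EOG attains $\mathrm{KL}(p_{K+1}\|p)\le\epsilon$ with

$$\mathbb EN\le M+O\Big(\Big(\frac{\kappa^2d}\epsilon+\kappa M^{2/3}d^{1/3}\Big)\ln\frac{2D}\epsilon\Big). \tag{21}$$

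*Proof:* Take $\alpha=\lambda\epsilon/(16L^2d)$ and $K=\lceil(\lambda\alpha)^{-1}\ln(2D/\epsilon)\rceil$ in (20). Since $\alpha K\ge1/\lambda$, (18) permits $G^2=4Ld$. With $H=2L$ we get $A=2\alpha LM^{2/3}d^{1/3}$ and $B=2\alpha L\sqrt{Md}$. Apply (14) and $\sqrt{Md}\le d+M^{2/3}d^{1/3}$. ∎

For such nonconvex sums, variance-reduced Langevin dynamics uses $\tilde O(\kappa^2(M+\sqrt M\,d/\epsilon))$ local gradients [18]. In (21), no power of $M$ multiplies $1/\epsilon$. This comparison concerns transmissions only, since our workers compute at every iteration. Dedicated samplers [11], [19] have better dependence on $\epsilon$ under their own assumptions.

Theorem 1 and (13) extend to any noise covariance $\boldsymbol\Sigma\succ0$. One applies EOG with $\sigma=1$ to the gradients multiplied by $\boldsymbol\Sigma^{-1/2}$, and measures $V$ on those vectors.

## IV. Lower Bounds

We allow a broad class of competing protocols. An iteration consists of any finite number of *races* and free broadcasts, and it ends when the server announces the next iterate. In a race, each worker chooses a time in $[0,\infty]$. The worker with the smallest finite time, if there is one, transmits a message of arbitrary length. Ties are broken by index. The winner's identity, time and message join the public transcript, and only transmissions are charged.

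A worker's actions may depend on the transcript, on public or private coins, and on its own gradients at the iterates so far. Some such restriction is needed, since otherwise one message could describe the entire local loss. The class contains client sampling, censoring [4], OG [5] and EOG.

We first show that silence and timing reveal little about a sum.

*Lemma 2:* Suppose the workers' only private inputs are independent uniform signs $\xi_1,\dots,\xi_M$, and let $T=\sum_m\xi_m$. Observe a deterministic protocol up to a point determined by its transcript, by which at most $q$ transmissions have occurred. Then every function $S\in[-1,1]$ of that transcript satisfies $\mathbb E[TS]\le\sqrt{2q}$.

*Proof:* The outcome of a race imposes a separate condition on each worker. The inputs that produce a given transcript $\Pi$ therefore form a subcube of $\{\pm1\}^M$. If $F$ coordinates of the subcube are fixed, then $\mathrm{Var}(T\mid\Pi)=M-F$. Hence

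$$\mathbb E\big[\mathbb E[T\mid\Pi]^2\big]=\mathbb EF.$$

Consider two inputs that differ only in $\xi_m$. If worker $m$ transmits on neither, then by induction every race has the same outcome on both. So coordinate $m$ can be fixed only if worker $m$ transmits on the actual input or on the input with $\xi_m$ flipped. This has probability at most twice the probability that worker $m$ transmits. Thus $\mathbb EF\le2q$, and the Cauchy–Schwarz inequality completes the proof. ∎

*Theorem 3:* There are absolute constants $c,C>0$ with the following property. Let $M\ge200$, $d\ge1$, $\alpha,H>0$ and $G\ge\sigma$. Define $A$ by (15), and let $K\ge C\max\{1,M/A\}$. Consider all losses that satisfy Assumption 1 and $\sup_{\boldsymbol\theta}\|\nabla\mathcal L(\boldsymbol\theta)\|\le G$.

Suppose that, for each of them, a protocol produces $(\boldsymbol\theta^1,\dots,\boldsymbol\theta^{K+1})$ within total variation distance $0.01$ of the run of (3) started at $\boldsymbol 0$. Then for one of them

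$$\mathbb EN\ge cK\min\{M,A\}. \tag{22}$$

*Proof:* The iterate will cross a sequence of cells, and its speed in each cell will reveal the sign of a fresh sum.

*Step 1: The losses.* Let $C_0$ be a sufficiently large absolute constant, and set

$$\gamma=\frac G2,\quad \nu=\lceil C_0\max\{1,M/A\}\rceil,\quad \ell=16\alpha\gamma\nu,\quad b=\frac{400\,\sigma}{\sqrt{M\nu}},\quad R=\Big\lfloor\frac K{64\nu}\Big\rfloor.$$

Taking $C=128C_0$ ensures $R\ge1$. Let $\psi(t)=(\min\{1,4t,4-4t\})_+$, which vanishes outside $(0,1)$ and equals 1 on $[1/4,3/4]$. The losses depend only on the first coordinate $x$ of $\boldsymbol\theta$. For signs $\xi_{m,r}$, define

$$\mathcal L_m'(x)=-\frac\gamma M+b\sum_{r=0}^{R-1}\xi_{m,r}\,\psi(x/\ell-r). \tag{23}$$

Each $\mathcal L_m-\mathcal L_1$ is $(8b/\ell)$-smooth. Since $\nu^{3/2}\ge C_0^{3/2}\sqrt M\sigma/(\alpha HG)$, we have $8b/\ell\le400\,C_0^{-3/2}H/M$. So Assumption 1 holds.

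Let $T_r=\sum_m\xi_{m,r}$, and call the signs *admissible* if $|T_r|\le10\sqrt M$ for all $r$. In that case $b|T_r|\le4000\,\sigma/\sqrt\nu\le\gamma/2$. Hence $-\mathcal L'\in[\gamma/2,3\gamma/2]$ everywhere, and the losses belong to the class.

*Step 2: Reading a sign from the trajectory.* Let $x_k$ be the first coordinate of $\boldsymbol\theta^k$, and let $t_r$ be the first $k$ with $x_k>r\ell$. *Phase* $r$ consists of the iterations $k\le K$ with $t_r\le k<t_{r+1}$. Fix $r<R$, and let $\rho$ be the first $k$ with $x_k\ge(r+3/8)\ell$. Define

$$S_r=\operatorname{sign}\Big(\gamma-\frac{x_{\rho+\nu}-x_\rho}{\alpha\nu}\Big) \tag{24}$$

if $\rho+\nu<t_{r+1}\le K+1$, and $S_r=0$ otherwise. The transcript up to the end of phase $r$ determines $S_r$.

Fix admissible signs and consider the exact process (3), continued indefinitely. Write $z_k$ for the first coordinate of $\boldsymbol z^k$, and recall that $\sigma\le2\gamma$. We use four events.

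(i) $x_{K+1}>R\ell$. The total drift is at least $\alpha\gamma K/2$, while $R\ell\le\alpha\gamma K/4$. By Chebyshev's inequality, this event fails with probability at most $64/K\le1/\nu$.

(ii) $x_\rho\le(r+1/2)\ell$. Given $\rho$ and the earlier iterates, $x_\rho$ is a Gaussian variable conditioned to exceed the level $(r+3/8)\ell$. Before conditioning, its standard deviation is $\alpha\sigma$ and its mean is at most $3\alpha\gamma/2$ above the level. Such a law increases stochastically with the mean and with the truncation point. The overshoot is therefore dominated by $3\alpha\gamma/2+\alpha\sigma|z|$, with $z$ standard Gaussian. This event fails with probability at most $16/\nu^2$.

(iii) $\alpha\sigma|z_\rho+\dots+z_{\rho+i-1}|\le\ell/16$ for all $i\le\nu$. Since $\rho$ is a stopping time, Kolmogorov's inequality bounds the failure probability by $4/\nu$.

(iv) $|z_\rho+\dots+z_{\rho+\nu-1}|<4\sqrt\nu$. This fails with probability less than $10^{-4}$.

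The drift over $\nu$ steps is at most $3\ell/32$. On (i)–(iii), the points $x_\rho,\dots,x_{\rho+\nu}$ therefore lie in $[(r+1/4)\ell,(r+3/4)\ell]$, and $\rho+\nu<t_{r+1}\le K+1$. The argument of the sign in (24) then equals

$$bT_r+\frac\sigma\nu(z_\rho+\dots+z_{\rho+\nu-1}).$$

If $|T_r|\ge\sqrt M/100$, then $b|T_r|\ge4\sigma/\sqrt\nu$, and (iv) gives $S_r=\operatorname{sign}T_r$. For such signs, the error probability is at most $0.01$ under (3), and so at most $0.02$ under the protocol.

*Step 3: Every phase is expensive.* Let $\pi$ be the uniform law on admissible signs, and let $N_r$ count the transmissions in phase $r$. Suppose, for a contradiction, that

$$\mathbb P_\pi(N_r>M/200)\le0.01. \tag{25}$$

Let $\pi_r$ be obtained from $\pi$ by making $(\xi_{m,r})_m$ uniform on the whole cube. Conditioned on $|T_r|\le10\sqrt M$, an event of probability at least $0.99$, it equals $\pi$.

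Put $S=S_r\mathbf 1\{N_r\le M/200\}$, and let $\mathcal E$ be the event that $|T_r|\ge\sqrt M/100$ and $S\ne\operatorname{sign}T_r$. Step 2 and (25) give $\mathbb P_{\pi_r}(\mathcal E)\le0.04$. Under $\pi_r$ we have $\mathbb ET_r^2=M$ and $\mathbb ET_r^4\le3M^2$, so Hölder's inequality gives $\mathbb E|T_r|\ge\sqrt{M/3}$. Therefore

$$\mathbb E_{\pi_r}[T_rS]\ge\mathbb E|T_r|-2\sqrt{M\,\mathbb P_{\pi_r}(\mathcal E)}-0.02\sqrt M>0.15\sqrt M. \tag{26}$$

Now fix all coins and the signs of the other cells. By (23), nothing before iteration $t_r$ depends on $(\xi_{m,r})_m$. Observe phase $r$ until it ends or more than $M/200$ transmissions have occurred. This determines $S$ and involves at most $M/200+1\le M/100$ transmissions. Lemma 2, averaged over what was fixed, gives $\mathbb E_{\pi_r}[T_rS]\le\sqrt{M/50}<0.15\sqrt M$. This contradicts (26).

Thus (25) is false, and $\mathbb E_\pi N_r\ge M/20000$ for every $r<R$. The phases are disjoint and $R\ge K/(128\nu)$. So (22) holds on average under $\pi$, and hence for some admissible signs. ∎

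Suppose $\sigma\sqrt d\le G$, so that the noise is no larger than the gradient bound. Then $B\le A^{3/2}/\sqrt M$, which is at most $A$ when $A\le M$. For $A\ge1$ and $K$ as in Theorem 3, Theorems 1–3 therefore determine the minimax number of transmissions:

$$\Theta\Big(K\min\Big\{M,\ \Big(\frac{M\alpha HG}\sigma\Big)^{2/3}\Big\}\Big). \tag{27}$$

Exactness costs only a constant factor more than an error of $0.01$. Formula (27) also shows why noise is needed: the cost becomes $\Theta(MK)$ as $\sigma\to0$.

Finally, we compare ordering with two simpler mechanisms on a single iteration. Worker $m$ holds $\boldsymbol\delta_m$, a bound $\|\boldsymbol\delta_m\|\le b$ is known, and the server must output a sample from $\mathcal N(\sum_m\boldsymbol\delta_m,\sigma^2\mathbf I)$. In *polling*, the server chooses adaptively and at random whom to ask, and each request costs one transmission. In *independent censoring*, each worker decides once whether to transmit, using its own vector and private coins.

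*Theorem 4:* For this task, EOG uses at most $5(1+M^2b^2/\sigma^2)$ transmissions in expectation. Every exact polling or independent censoring protocol uses at least $c'M\min\{1,b\sqrt d/\sigma\}$ in expectation on some input, where $c'>0$ is an absolute constant.

*Proof:* The first claim follows from (16) and Lemma 1.

At a point $\boldsymbol y$, the infimum of the densities of $\mathcal N(\boldsymbol v,\sigma^2\mathbf I)$ over a countable dense set of $\|\boldsymbol v\|\le b$ is at most $\sigma^{-d}\varphi(\boldsymbol y/\sigma)e^{-b\|\boldsymbol y\|/\sigma^2}$. A measure dominated by all these laws therefore has mass at most $1-\beta$, where $\beta\triangleq1-\mathbb Ee^{-b\|\boldsymbol z\|/\sigma}$ and $\boldsymbol z$ is standard Gaussian. The Paley–Zygmund inequality gives $\mathbb P(\|\boldsymbol z\|\ge\sqrt d/2)\ge3/16$. Hence

$$\beta\ge\tfrac3{16}\big(1-e^{-b\sqrt d/(2\sigma)}\big).$$

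Give worker $m$ the vector $\boldsymbol v$ and all others $\boldsymbol 0$. Under polling, the law of the output restricted to the event that $m$ is never asked does not depend on $\boldsymbol v$. Its mass is thus at most $1-\beta$. On the all-zero input, each worker is therefore asked with probability at least $\beta$.

Under censoring, the law $Q$ of the output given that $m$ is silent does not depend on $\boldsymbol v$. Let $q_m$ be the infimum over $\boldsymbol v$ of the probability of silence. Then $q_mQ$ is dominated by all the laws above, so $q_m\le1-\beta$. Give each worker a vector on which it transmits with probability at least $\beta/2$. ∎

For $b=\sigma/M$ and $d\ge M^2$, EOG needs at most 10 transmissions in expectation, while both alternatives need $\Omega(M)$. Theorem 4 does not cover censoring rules that use shared randomness.

## V. Conclusion

Ordered transmissions can reproduce exactly any training run driven by full gradients with Gaussian noise. The required number of transmissions per iteration grows as $M^{2/3}$, and a stopping rule with no tuned parameters attains it. The saving in (19) is meaningful when $M$ is large compared with $d(H/L)^2$, and (27) shows that this dependence is unavoidable for isotropic noise in the model of Section IV. We have not shown that the term $B$ in (14) is necessary when it dominates, and we have not analyzed finite-precision messages or timers.
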